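# The fastest rates of convergence in a regression model with additive and multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast $r=f^2$ can be estimated in the model $Y=f(\boldsymbol X)U+V$ when the two noise distributions are as favourable as their smoothness allows. If $U$ and $V$ have densities of smoothness $\beta_1$ and $\beta_2$, the answer is governed by $\beta_1+\beta_2+1/2$. We prove a minimax lower bound over Besov balls for every such pair of densities, and we construct pairs that attain its exponent. In particular, the rate $n^{-2s/(2s+d)}$ of the known wavelet estimators cannot be improved for any pair when $\beta_1+\beta_2>3/2$, and the threshold $3/2$ is sharp. For bounded, compactly supported densities, the fastest possible rate is $n^{-4s/(s+2d)+o(1)}$ outside a sparse zone, which is also determined. This is polynomially faster than the rate of frontier estimation.

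*Keywords:* Nonparametric regression, multiplicative noise, minimax lower bounds, Hellinger distance, irregular models, Besov spaces.

## 1 Introduction

We observe $n$ independent pairs $(\boldsymbol X_1,Y_1),\dots,(\boldsymbol X_n,Y_n)$ such that
$$
Y_i=f(\boldsymbol X_i)U_i+V_i,\qquad i\in\{1,\dots,n\}.\tag{1}
$$
Here $f$ is an unknown function on $[0,1]^d$, $U_i$ is a multiplicative noise and $V_i$ is an additive noise. The target is $r:=f^2$. The model occurs in variance function estimation, stochastic frontier analysis and speckle reduction.

Chesneau, El Kolei, Kou and Navarro (2020) built two wavelet estimators of $r$ under moment conditions on the noises. Over Besov balls of smoothness $s$, they reach the rate $n^{-2s/(2s+d)}$ for the mean integrated square error (MISE), up to a logarithm. They leave its optimality open, because of the difficulty of proving lower bounds when the noise distributions are not specified.

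Lower bounds have since been obtained for Gaussian noises by Benhaddou (2020) and Malekian, Xing and Maleki (2024); see also Jana (2026) on speckle regression. More is known when there is a single noise. Regular location-scale models have the classical rate (Zhao and Yang, 2023). For $V_i=0$ and $U_i$ uniform, the squared error has the faster *frontier rate* $n^{-2s/(s+d)}$ (Chichignoud, 2012). For $U_i=1$ and a density of $V_i$ behaving like $y^{\alpha-1}$ at an end-point, with $0<\alpha<2$, one finds rates of the form $n^{-2s/(\alpha s+d)}$ (Hall and Van Keilegom, 2009; Jirak, Meister and Reiß, 2014). Within this last family, beating the frontier rate requires an unbounded density.

In (1), each noise blurs the irregularities of the other. This suggests a question which, to our knowledge, has not been considered: *when both noises are present, what is the fastest rate that a pair of noise densities can allow?*

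This paper determines the exponent of that rate for every degree of smoothness of the two densities. For smoothness $\beta_1$ and $\beta_2$, and apart from a sparse zone of Besov indices, the answer is
$$
n^{-\frac{2s}{\alpha s+d}+o(1)},\qquad \alpha=\min\Big\{\beta_1+\beta_2+\frac12,\ 2\Big\}.
$$
The term $1/2$ comes from averaging the Hellinger distance between the laws of $\theta U_1+V_1$ and $(\theta+\delta)U_1+V_1$ over $\theta$. Such averaging gains nothing with a single noise, since these laws then form a location or a scale family. The gain of half a derivative is familiar in $L^2$, from velocity averaging (Golse, Lions, Perthame and Sentis, 1988) and from projections of measures (Peres and Schlag, 2000).

The main work is to show that this exponent is attained. We construct two densities such that, for every $\theta\in[1,2]$ and every small $\delta$, the variable $\theta U_1+V_1$ falls with probability at least $\delta^{\alpha+o(1)}$ in an isolated piece of its support of size $\delta$. An estimator that uses only the supports of the noises then reaches the lower bound.

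The construction uses Behrend's (1946) idea of combining digit expansions with a positive quadratic form. Its closest relative is Pohoata's (2026) solution of the minimal distance problem, which builds on Hunter, Pohoata, Verstraëte and Zhang (2026). At resolution $1/N$, that configuration has $N^{3/2-\varepsilon}$ points, each on one line avoiding the other points, and it uses about $N^{1/2}$ slopes. We need a Cartesian product in which $N^{3/2-\varepsilon}$ points lie in isolated clusters *for each slope*. This calls for a different arrangement of the digits.

Section 2 introduces the function classes. Section 3 contains the assumptions, the estimator and the main result. Examples are discussed in Section 4, and the proofs are gathered in Section 5.

## 2 Preliminaries

We write $A\lesssim B$ when $A\le cB$ for a constant $c>0$, and $A\sim B$ when $A\lesssim B\lesssim A$. Constants may depend on the function class and on the noise densities, but never on $n$ or $r$.

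### 2.1 Besov spaces

Throughout, $p,q\in[1,\infty)$, $s>d/p$ and $s_0:=s-d/p$. Closed balls of $B^s_{p,q}([0,1]^d)$ are then compact for the uniform norm.

For a dyadic cube $Q$, let $e(g,Q)$ be the uniform distance on $Q$ from $g$ to the polynomials of degree at most $\lfloor s\rfloor$. We use the standard bound
$$
\Big(\sum_{Q\text{ of side }2^{-j}}e(g,Q)^p\Big)^{1/p}\lesssim 2^{-js_0}\|g\|_{B^s_{p,q}}.\tag{2}
$$
Indeed, there are piecewise polynomials $\pi_k$ of that degree, on the dyadic cubes of side $2^{-k}$, with $\|g-\pi_k\|_p\lesssim2^{-ks}\|g\|_{B^s_{p,q}}$ (DeVore and Popov, 1988). We have $e(g,Q)\le\sum_{k\ge j}\|\pi_{k+1}-\pi_k\|_{L^\infty(Q)}$. By equivalence of norms on polynomials, the $\ell_p$ norm over $Q$ of the $k$-th term is $\lesssim2^{-ks_0}\|g\|_{B^s_{p,q}}$, and (2) follows.

### 2.2 Smoothness of the noise densities

For $\beta\ge0$, let $\mathcal D(\beta)$ be the set of densities on $\mathbb R$ with a moment of order 4 whose characteristic function $\varphi$ satisfies
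$$
\sum_{k=0}^3\int_{|\xi|\ge R}|\varphi^{(k)}(\xi)|^2d\xi\lesssim R^{-2\beta},\qquad R\ge1.
$$
Bounded, compactly supported densities belong to $\mathcal D(0)$. Uniform, exponential and half-normal densities belong to $\mathcal D(1/2)$, and Gaussian densities belong to every $\mathcal D(\beta)$.

For $0\le\beta<2$, let $C^\beta$ be the usual Hölder space on $\mathbb R$. Here $C^0$ means bounded and continuous, and $C^1$ means bounded and Lipschitz. A compactly supported density $w\in C^\beta$ belongs to $\mathcal D(\beta)$. This follows from Plancherel's theorem, since the second differences of $x^kw(x)$ with step $t$ have $L^2$ norm $\lesssim|t|^\beta$.

## 3 Assumptions, estimator and main result

We write $(U,V)$ for $(U_1,V_1)$ and work under the following assumptions.

**A.1** We have $f=\sqrt r$, where $r$ belongs to
$$
\mathcal R:=\{r:\ \|r\|_{B^s_{p,q}}\le L,\ 1\le r\le4\}.
$$
The radius $L$ is at least twice the norm of the constant function $4$.

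**A.2** The triples $(\boldsymbol X_i,U_i,V_i)$ are i.i.d. with mutually independent components, and $\boldsymbol X_1$ is uniform on $[0,1]^d$.

**A.3** We have $\mathbf E[U^2]=1$, and $U$ or $V$ is centered.

**A.4** The variables $U$ and $V$ have known densities $u\in\mathcal D(\beta_1)$ and $v\in\mathcal D(\beta_2)$.

The minimax risk of the pair $(u,v)$ is
$$
R_n(u,v):=\inf_{\tilde r}\sup_{r\in\mathcal R}\mathbf E\big[\|\tilde r-r\|_2^2\big],
$$
where the infimum is over all estimators.

When the supports $S_U$ and $S_V$ of the noises are compact, we set $S_\theta:=\theta S_U+S_V$. We define the *support estimator* $\hat r_n$ as any element of $\mathcal R$ such that
$$
Y_i\in S_{\sqrt{\hat r_n(\boldsymbol X_i)}},\qquad i\in\{1,\dots,n\}.\tag{3}
$$
The true function satisfies (3) almost surely. Since $\mathcal R$ is compact and the constraints are closed, $\hat r_n$ can be chosen measurably.

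For $\alpha>0$, we put
$$
\nu(\alpha):=\min\Big\{\frac{2s}{\alpha s+d},\ \frac{2s_0+d}{\alpha s_0+d}\Big\}.
$$
This function is continuous and strictly decreasing. The first term gives the minimum exactly when $p(\alpha s+d)\ge2d$, which always holds if $p+\alpha\ge2$. In particular, $\nu(2)=2s/(2s+d)$.

**Theorem 3.1.** *Consider the model (1) under A.1 and A.2. Let $\beta_1,\beta_2\ge0$ and $\gamma:=\beta_1+\beta_2+1/2$.*

- *Every pair $(u,v)$ satisfying A.3 and A.4 obeys*
$$
R_n(u,v)\gtrsim n^{-\nu(\alpha)},\tag{4a}
$$
*where $\alpha=\min\{\gamma,2\}$ if $\gamma\ne2$, and $\alpha$ is any number in $[1/2,2)$ if $\gamma=2$.*

- *If $\gamma<2$, there are compactly supported densities $u\in C^{\beta_1}$ and $v\in C^{\beta_2}$, satisfying A.3 and A.4 and depending only on $(\beta_1,\beta_2)$, such that, for every $\varepsilon>0$,*
$$
\sup_{r\in\mathcal R}\mathbf E\big[\|\hat r_n-r\|_2^2\big]\lesssim n^{-\nu(\gamma)+\varepsilon}.\tag{4b}
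$$

By Theorem 3.1 of Chesneau et al. (2020), the linear wavelet estimator has MISE $\lesssim n^{-2s/(2s+d)}$ for $p\ge2$, and the nonlinear one has MISE $\lesssim(\ln n)n^{-2s/(2s+d)}$ for all $p$. Hence, when $\beta_1+\beta_2>3/2$, the former is rate optimal for $p\ge2$ and the latter is optimal up to $\ln n$, whatever the two densities are. When $\beta_1+\beta_2<3/2$, some pairs of that smoothness allow a polynomially faster rate.

**Remark 3.1.** For densities bounded above and below, the squared Hellinger distance is comparable to the *squared* $L^2$ distance. Applied to the laws of $\theta U+V$, this would suggest the exponent $2\gamma$ in place of $\gamma$, and thus the frontier rate as the limit for bounded densities. The bound (4b) disproves this prediction. In the pairs we construct, the useful observations fall where the conditional density of $Y_i$ is very small.

**Remark 3.2.** The bound (4a) remains true for any larger class of functions and for unknown noise densities. It is sharp over each smoothness class, but need not be sharp for an individual pair. We do not know whether the factor $n^\varepsilon$ in (4b) can be replaced by a power of $\ln n$. At $\gamma=2$, too, only the exponent is determined.

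## 4 Examples

Suppose that both densities are compactly supported and belong to the same space $C^\beta$, and let $p\ge3/2$. Theorem 3.1 and the wavelet upper bounds give the following fastest rates, up to factors $n^{o(1)}$.

| Smoothness $\beta$ | Fastest minimax rate | Case $s=d=1$ |
|---|---|---|
| $0$ | $n^{-4s/(s+2d)}$ | $n^{-4/3}$ |
| $1/4$ | $n^{-2s/(s+d)}$ | $n^{-1}$ |
| $1/2$ | $n^{-4s/(3s+2d)}$ | $n^{-4/5}$ |
| $\ge3/4$ | $n^{-2s/(2s+d)}$ | $n^{-2/3}$ |

Letting $\beta$ vary shows that every number in $[2s/(2s+d),\,4s/(s+2d)]$ is the exact minimax exponent of some pair of continuous, compactly supported densities. No such pair has an exponent outside this interval.

The simulation model of Chesneau et al. (2020), with $U$ uniform and $V$ Gaussian, has $\gamma>2$. In that case the lower bound also follows from the finite Fisher information of $V$. Theorem 3.1 needs no such condition. For instance, it gives the classical lower bound for any two compactly supported Lipschitz densities, however complicated their zero sets are.

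The densities in (4b) serve to prove sharpness, and their advantage is established only asymptotically. We therefore report no simulations.

## 5 Auxiliary results and proof of the main result

### 5.1 Auxiliary results

Let $h(\theta,y):=\int v(y-\theta x)u(x)dx$ be the density of $\theta U+V$, for $\theta\in J:=[1/2,5/2]$. It is continuous because $u,v\in L^2$. We set
$$
H^2(\theta,\theta'):=\int\Big(\sqrt{h(\theta,y)}-\sqrt{h(\theta',y)}\Big)^2dy
$$
and $\nabla_t^2g(\theta):=g(\theta+2t)-2g(\theta+t)+g(\theta)$. Differences always act on the variable $\theta$.

**Lemma 5.1.** *Assume A.4. If $\gamma<2$, then*
$$
\int_1^2\!\!\int|\nabla_t^2h(\theta,y)|\,dy\,d\theta\lesssim|t|^\gamma,\qquad|t|\le1/4.
$$
*If $\gamma>2$, the weak derivative $\partial_\theta^2h$ satisfies $\int_J\int(1+y^2)|\partial_\theta^2h|^2dy\,d\theta<\infty$.*

**Proof of Lemma 5.1.** Let $\varphi_U,\varphi_V$ be the characteristic functions of the noises. Put $\Phi_U:=\sum_{k\le3}|\varphi_U^{(k)}|$ and define $\Phi_V$ in the same way. The Fourier transforms in $y$ of $h$ and $iyh$ are $F_0(\theta,\xi)=\varphi_U(\theta\xi)\varphi_V(\xi)$ and $F_1=\partial_\xi F_0$. For $\theta\in J$ and $k\in\{0,1\}$,
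$$
|F_k|+(1+\xi^2)^{-1}|\partial_\theta^2F_k|\lesssim\Phi_U(\theta\xi)\Phi_V(\xi).
$$
The function $G(\xi):=\Phi_V^2(\xi)\int_J\Phi_U^2(\theta\xi)d\theta$ is bounded. For $|\xi|\ge2$, a change of variables gives
$$
\int_J\Phi_U^2(\theta\xi)d\theta\le\frac1{|\xi|}\int_{|z|\ge|\xi|/2}\Phi_U^2(z)dz\lesssim|\xi|^{-1-2\beta_1}.
$$
Hence $\int_{R\le|\xi|\le2R}G\lesssim R^{-2\gamma}$ for $R\ge2$.

If $\gamma>2$, then $\int(1+\xi^2)^2G<\infty$, and Plancherel's theorem gives the second assertion.

If $\gamma<2$, we use
$$
\|\nabla_t^2F_k(\cdot,\xi)\|_{L^2[1,2]}\le\min\big\{4\|F_k(\cdot,\xi)\|_{L^2(J)},\ t^2\|\partial_\theta^2F_k(\cdot,\xi)\|_{L^2(J)}\big\}.
$$
Plancherel's theorem and a sum over dyadic $R$ yield
$$
\int_1^2\!\!\int(1+y^2)|\nabla_t^2h|^2dy\,d\theta\lesssim\int\min\{1,t^4(1+\xi^2)^2\}\,G(\xi)d\xi\lesssim|t|^{2\gamma}.
$$
The Cauchy–Schwarz inequality gives the first assertion. $\square$

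**Lemma 5.2.** *Assume A.4, and let $\alpha$ be as in (4a). Then*
$$
\int_1^{2-\delta}H^2(\theta,\theta+\delta)d\theta\lesssim\delta^\alpha,\qquad0\le\delta\le1/4.
$$

**Proof of Lemma 5.2.** We begin with a finite difference version of the inequality of Glaeser (1963). Let $g\ge0$ on $J$, let $\theta\in[1,2]$ and $0<|t|\le1/4$, and suppose that $b:=g(\theta)-g(\theta+t)>0$. We claim that
$$
\Big(\sqrt{g(\theta)}-\sqrt{g(\theta+t)}\Big)^2\le\frac{b^2}{g(\theta)}\le64t^2g(\theta)+4\mu,
\qquad\mu:=\max_{j\ge0:\ 2^j|t|\le1/4}4^{-j}|\nabla_{2^jt}^2g(\theta)|.\tag{5}
$$
The first inequality is clear. Choose $k\ge1$ with $b/4<2^{-k}g(\theta)\le b/2$. If $2^k|t|>1/2$, then $b<8|t|g(\theta)$ and (5) holds. Otherwise, telescoping and the nonnegativity of $g$ give
$$
b=2^{-k}\big(g(\theta)-g(\theta+2^kt)\big)+\sum_{j=0}^{k-1}2^{-j-1}\nabla_{2^jt}^2g(\theta)\le\frac b2+2^{k-1}\mu.
$$
Thus $b\le2^k\mu$ and $b^2/g(\theta)\le4\cdot2^{-k}b\le4\mu$, which proves (5).

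We apply (5) to $g=h(\cdot,y)$, starting from whichever of $\theta$ and $\theta+\delta$ gives the larger value, with $t=\pm\delta$. The term $64t^2g$ contributes $O(\delta^2)$ after integration over $[1,2]\times\mathbb R$. It remains to integrate $\mu$.

If $\gamma<2$, we bound the maximum by a sum. By Lemma 5.1, the integral of $\mu$ is $\lesssim\sum_j4^{-j}(2^j\delta)^\gamma\lesssim\delta^\gamma$.

If $\gamma>2$, then $\mu\le2\delta^2\mathcal M(\partial_\theta^2h(\cdot,y))(\theta)$ for almost every $y$, where $\mathcal M$ is the uncentered Hardy–Littlewood maximal operator on $J$. The last factor is integrable, by the Cauchy–Schwarz inequality, the $L^2$ boundedness of $\mathcal M$ and Lemma 5.1.

The case $\gamma=2$ follows by decreasing $\beta_1$ and $\beta_2$. $\square$

We now prepare the construction behind (4b). One array of digits will be written into a value of $U$ in one order, and into a slope $\theta$ in another order. The product of the two numbers then allows us to compare two arrays, one antidiagonal at a time.

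Fix integers $m\ge2$ and $D\ge1$, and set
$$
M:=10m^3D,\qquad\lambda:=M^{-m^3-3m^2},\qquad\eta:=\frac1{100M^2},\qquad l_*:=2m^2+m.
$$
Let $\mathcal I:=\{(i,j)\in\mathbb Z^2:1\le i\le m^2,\ 0\le j-i<m\}$. This set has $m^3$ elements, and $2\le i+j<l_*$ on it. Let $\Omega:=\{0,\dots,D-1\}^{\mathcal I}$, with the convention $\omega_{i,j}=0$ outside $\mathcal I$. For $\omega\in\Omega$ and $2\le l\le l_*$, define
$$
x_l(\omega):=\sum_{i+j\ge l}\omega_{i,j}M^{-(mi+j)},\qquad t_l(\omega):=\sum_{i+j\ge l}\omega_{i,j}M^{-(i+mj)}.
$$
Since $mi+j=(m+1)i+(j-i)$ and $i+mj=(m+1)j-(j-i)$, the exponents within each sum are distinct. They lie in $[1,m^3+3m^2]$.

We also define three vectors of $\mathbb R^{m^2}$, with coordinates indexed by $1\le i\le m^2$:
$$
\mathbf W_l(\omega):=(\omega_{i,l-i})_i,\qquad
\mathbf R_l(\omega):=\Big(\sum_{k\ge0}\omega_{i,l-i+k}M^{-k}\Big)_i,\qquad
\mathbf C_l(\omega):=\Big(\sum_{k\ge0}\omega_{i+k,l-i}M^{-k}\Big)_i.
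$$
Finally, put $\xi_l:=M^{(m+1)l-2}$ for $2\le l<l_*$, and $\xi_{l_*}:=\eta\lambda^{-2}$. The notation $a\equiv b\pm\eta$ means that $a-b$ is within $\eta$ of an integer. For vectors, $|\cdot|$ is the Euclidean norm.

**Lemma 5.3.** *For $\omega,\omega'\in\Omega$ and $2\le l<l_*$, the following hold.*

1. *The vectors $\mathbf R_l(\omega)$ and $\mathbf C_l(\omega)$ are within $1/40$ of $\mathbf W_l(\omega)$, and $|\mathbf C_l(\omega)-\mathbf R_l(\omega')|\le M/40$.*
2. *We have $\xi_l\lambda\max\{x_l(\omega),t_l(\omega),\lambda\}\le M^{-4}$.*
3. *We have $\xi_l\,t_l(\omega)\,x_l(\omega')\equiv M^{-2}\langle\mathbf C_l(\omega),\mathbf R_l(\omega')\rangle\pm\eta$.*

**Proof of Lemma 5.3.** In each coordinate of $\mathbf R_l$ and $\mathbf C_l$, the terms with $k\ge1$ sum to at most $D/M$, and the whole coordinate lies in $[0,D]$. Since $mD/M\le1/40$, part 1 follows.

All exponents in $x_l$ and $t_l$ are at least $e_0:=((m+1)l-(m-1)^2)/2$, so both numbers are at most $M^{1-e_0}$. As $(m+1)l\le2m^3+3m^2-1$, we have $\xi_lM^{1-e_0}\le M^{m^3+2m^2}$ and $\xi_l\lambda\le M^{m^3}$. Multiplying by $\lambda$ gives part 2.

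For part 3, expand the product into at most $m^6$ terms $\omega'_{i,j}\,\omega_{i',j'}M^{-e}$, where $i+j\ge l$, $i'+j'\ge l$ and
$$
e=(m+1)(i+j'-l)+(j-i)-(j'-i')+2.
$$
There are three cases.

- If $i+j'<l$, then $e\le0$ and the term is an integer.
- If $i+j'>l$, then $e\ge4$. These terms sum to at most $m^6D^2M^{-4}=\eta$.
- If $i+j'=l$, then $j=l-i+k$ and $i'=i+k'$ with $k,k'\ge0$, and $e=2+k+k'$. These terms sum exactly to $M^{-2}\langle\mathbf C_l(\omega),\mathbf R_l(\omega')\rangle$.

This proves the lemma. $\square$

**Lemma 5.4.** *Let $\varepsilon>0$ and $K\ge3$. For every sufficiently large integer $N$, there are sets $A,B\subset\{0,\dots,N-1\}$ with the following property. For every $\theta\in[1,2]$, at least $N^{3/2-\varepsilon}$ pairs $(a,b)\in A\times B$ satisfy*
$$
|\theta(a'-a)+b'-b|\notin[3,K]\quad\text{for all }(a',b')\in A\times B.\tag{6}
$$

**Proof of Lemma 5.4.** Fix $m$ with $3m^3/(2m^3+15m^2)>3/2-\varepsilon$. Let $M$ be the largest multiple of $10m^3$ such that $M^{2m^3+15m^2}\le N$. We may assume that $M$ is large in terms of $m$ and $K$. It suffices to find $M^{3m^3}$ pairs satisfying (6).

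*Step 1: the slopes.* Expand $\theta\in[1,2]$ in base $M$, and keep $m^3+3m^2$ places after the point. For $(i,j)\in\mathcal I$, let $\omega_{i,j}$ be the remainder modulo $D$ of the digit in place $i+mj$. This gives
$$
\theta=\tau+t_2(\omega)+\rho,\qquad\omega\in\Omega,\quad0\le\rho<\lambda,\tag{7}
$$
where $\tau$ belongs to a fixed set $\mathcal T$ with $|\mathcal T|\le2(10m^3)^{m^3}M^{3m^2}$.

*Step 2: the sets.* The numbers $x_2(\omega)$ are distinct multiples of $\lambda$ in $[0,1)$. Hence each element of
$$
\Gamma:=\{x_2(\omega)+k\lambda^2:\ \omega\in\Omega,\ k\in\{0,\dots,\lambda^{-1}-1\}\}\subset[0,1)
$$
determines its array $\omega$, which we call its *label*.

Divide $\mathbb R/\mathbb Z$ into $1/\eta$ half-open arcs of length $\eta$. For $\tau\in\mathcal T$, the *$\tau$-colour* of a point $x\in\Gamma$ with label $\omega$ is the list of the arcs containing the numbers
$$
\xi_l\big(\tau+t_2(\omega)-t_l(\omega)\big)x+\frac{|\mathbf R_l(\omega)|^2}{2M^2},\qquad2\le l\le l_*.
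$$
Each $\tau$ partitions $\Gamma$ into at most $\eta^{-l_*}$ colour classes. List the classes of all these partitions as $\Gamma_0,\Gamma_1,\dots$.

Similarly, colour each $y\in\lambda^2\mathbb Z\cap[0,1)$ by the arcs containing $\xi_ly$, for $2\le l\le l_*$. Let $\Gamma'$ be a largest class, so that $|\Gamma'|\ge\eta^{l_*}\lambda^{-2}$. Define
$$
A:=\lambda^{-2}\bigcup_k(4k+\Gamma_k),\qquad B:=\lambda^{-2}\Gamma'.
$$
These sets consist of nonnegative integers smaller than $4|\mathcal T|\eta^{-l_*}\lambda^{-2}\le M^{2m^3+15m^2}\le N$.

Now fix $\theta$, written as in (7). Consider the pairs
$$
a=\lambda^{-2}(4k+x),\qquad b=\lambda^{-2}y,
$$
where $x\in\Gamma$ has label $\omega$, $\Gamma_k$ is its $\tau$-colour class, and $y\in\Gamma'$. Their number is at least $\eta^{l_*}\lambda^{-3}\ge M^{3m^3}$. We show that each of them satisfies (6).

*Step 3: nearby sums have the same label.* Let $(a',b')\in A\times B$ satisfy $|\theta(a'-a)+b'-b|\le K$. If $a'$ came from a block of index other than $k$, this quantity would be at least $2\lambda^{-2}>K$. So $a'=\lambda^{-2}(4k+x')$ with $x'\in\Gamma_k$, and $b'=\lambda^{-2}y'$ with $y'\in\Gamma'$. The number
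$$
z:=\theta(x'-x)+y'-y
$$
satisfies $|z|\le K\lambda^2$. Let $\omega'$ be the label of $x'$. We prove by induction on the antidiagonals that $\omega'=\omega$.

Let $2\le l<l_*$, and suppose that $\omega'_{i,j}=\omega_{i,j}$ whenever $i+j<l$. This is vacuous for $l=2$. Then $\sigma:=\tau+t_2(\omega)-t_l(\omega)$ is unchanged if $\omega$ is replaced by $\omega'$. Moreover,
$$
\theta=\sigma+t_l(\omega)+\rho,\qquad x'-x=x_l(\omega')-x_l(\omega)+\rho',\qquad|\rho'|<\lambda.
$$
Write $\mathbf C=\mathbf C_l(\omega)$, $\mathbf R=\mathbf R_l(\omega)$ and $\mathbf R'=\mathbf R_l(\omega')$. Equality of the colours gives
$$
\xi_l\sigma(x'-x)\equiv\frac{|\mathbf R|^2-|\mathbf R'|^2}{2M^2}\pm\eta,\qquad\xi_l(y'-y)\equiv0\pm\eta.
$$
Parts 2 and 3 of Lemma 5.3 give
$$
\xi_l\big(t_l(\omega)+\rho\big)(x'-x)\equiv\frac{\langle\mathbf C,\mathbf R'-\mathbf R\rangle}{M^2}\pm(2\eta+3M^{-4}).
$$
The three left-hand sides add up to $\xi_lz$, and $|\xi_lz|\le KM^{-4}$ by part 2. Since $(K+3)M^{-4}\le\eta$, we obtain
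$$
\frac{|\mathbf C-\mathbf R|^2-|\mathbf C-\mathbf R'|^2}{2M^2}\equiv0\pm5\eta.
$$
By part 1, the left-hand side has absolute value less than $1/2$, so its nearest integer is $0$. Using part 1 again,
$$
|\mathbf C-\mathbf R'|^2\le|\mathbf C-\mathbf R|^2+10M^2\eta\le\frac1{400}+\frac1{10}<\frac14.
$$
Therefore $|\mathbf W_l(\omega)-\mathbf W_l(\omega')|<1/2+1/20<1$. These vectors have integer coordinates, so they are equal. This completes the induction.

*Step 4: conclusion.* We now have $\omega'=\omega$, and hence $|x'-x|<\lambda$. Write
$$
\xi_{l_*}z=\xi_{l_*}\big(\tau+t_2(\omega)\big)(x'-x)+\xi_{l_*}(y'-y)+\xi_{l_*}\rho(x'-x).
$$
The first two terms are each within $\eta$ of an integer, by equality of the colours at $l=l_*$. The third has absolute value less than $\eta$. Since $|\xi_{l_*}z|\le K\eta<1/2$, it follows that $|\xi_{l_*}z|<3\eta$. Thus $\lambda^{-2}|z|<3$, which proves (6). $\square$

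For $\theta\in[1,2]$ and $0<|\Delta|\le1$, let
$$
E(\theta,\Delta):=\bigcup\big\{S_{\theta+t\Delta}:\ 1\le t\le8,\ \theta+t\Delta\in[1,2]\big\}.
$$
An observation outside $E(\theta,\Delta)$ rules out all these values $\theta+t\Delta$ at once.

**Lemma 5.5.** *Let $\gamma<2$. There are compactly supported densities $u\in C^{\beta_1}$ and $v\in C^{\beta_2}$ satisfying A.3 such that, for every $\alpha>\gamma$,*
$$
\mathbb P\big(\theta U+V\notin E(\theta,\Delta)\big)\gtrsim|\Delta|^\alpha,\tag{8}
$$
*uniformly in $\theta\in[1,2]$ and $0<|\Delta|\le1$.*

**Proof of Lemma 5.5.** Replacing $(U,V)$ by $(cU,c(V-\mathbf E[V]))$, with $c>0$, applies the same affine map to $\theta U+V$ and to all the sets $S_\theta$. We may therefore ignore A.3.

*Step 1: the densities.* Let $n_k$ be an integer from which Lemma 5.4 holds with $\varepsilon=1/k$ and $K=10^4k$. Put $N_0:=n_2$. For $j\ge1$, let $T_j$ be the largest $k\in\{2,\dots,j+1\}$ with $n_k\le N_{j-1}$, and put $N_j:=T_jN_{j-1}$. Let $A_j,B_j$ be the sets of Lemma 5.4 for $N=N_j$, $\varepsilon=1/T_j$ and $K=K_j:=10^4T_j$. Set
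$$
\ell_j:=100^{-j},\qquad\delta_j:=\frac{\ell_j}{100N_j}.
$$
We have $T_j\to\infty$, so $(\ln N_j)/j\to\infty$. Consequently,
$$
N_j=\delta_j^{-1+o(1)},\qquad4^j=\delta_j^{o(1)},\qquad\delta_{j-1}=100T_j\delta_j=\delta_j^{1+o(1)}.\tag{9}
$$
Fix an infinitely differentiable density $\phi$ supported in $[0,1]$. With normalizing constants $c_1,c_2$, define
$$
u(x):=c_1\sum_{j\ge1}2^{-j}\delta_j^{\beta_1}\sum_{a\in A_j}\phi\Big(\frac{x-1-\ell_j}{\delta_j}-a\Big),
$$
$$
v(y):=c_2\sum_{j\ge1}2^{-j}\delta_j^{\beta_2}\sum_{b\in B_j}\phi\Big(\frac{y-\ell_j}{\delta_j}-b\Big).
$$
The bumps in each inner sum do not overlap. So the $j$-th terms have norm $\lesssim2^{-j}$ in $C^{\beta_1}$ and $C^{\beta_2}$ respectively, and the series converge in these spaces.

Both $S_U-1$ and $S_V$ contain $0$ and are contained in $\{0\}\cup\bigcup_{j\ge1}I_j$, where $I_j:=[\ell_j,1.01\ell_j]$. In particular, $S_U\subset[1,2]$.

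*Step 2: different scales do not interfere.* For $(x,y)\in I_j^2$, we have $(\theta+1)\ell_j\le\theta x+y\le4\ell_j$. Let $(x',y')\in(S_U-1)\times S_V$ lie outside $I_j^2$. There are two possibilities.

- One coordinate is at least $100\ell_j$. Then $\theta x'+y'\ge100\ell_j$.
- Both coordinates are at most $1.01\ell_j$, and one is at most $0.0101\ell_j$. Then $\theta x'+y'\le(\theta+1/2)\ell_j$.

In both cases the two sums differ by at least $\ell_j/2$. For large $j$, this exceeds $K_j\delta_j=100\ell_j/N_{j-1}$.

*Step 3: small $|\Delta|$.* Let $|\Delta|<\Delta_0$, where $\Delta_0$ is a small constant. Choose $j$ with $6\delta_j\le|\Delta|<6\delta_{j-1}$. Consider the event that
$$
(U-1-\ell_j,\ V-\ell_j)\in\delta_j\big([a,a+1]\times[b,b+1]\big)
$$
for some $(a,b)\in A_j\times B_j$ satisfying (6). By (9), its probability is at least
$$
c_1c_2\,4^{-j}\delta_j^{\beta_1+\beta_2+2}N_j^{3/2-1/T_j}=\delta_j^{\gamma+o(1)}\gtrsim|\Delta|^\alpha.
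$$
On this event, (6) and Step 2 show that every point of $S_\theta$ is at distance either less than $6\delta_j$ or more than $(K_j-3)\delta_j$ from $\theta U+V$.

Suppose that, on the same event, $\theta U+V=(\theta+t\Delta)x+y$ with $x\in S_U$, $y\in S_V$ and $t\in[1,8]$. The distance from $\theta U+V$ to the point $\theta x+y\in S_\theta$ would then be
$$
t|\Delta|x\in[\,|\Delta|,16|\Delta|\,]\subset[6\delta_j,\ 9600T_j\delta_j].
$$
This is impossible, because $9600T_j<K_j-3$. Hence (8) holds for $|\Delta|<\Delta_0$.

*Step 4: large $|\Delta|$.* If $\Delta\ge\Delta_0$, consider the event that $U$ and $V$ are both at distance less than $\Delta_0/3$ from the minima of their supports. On it, $\theta U+V$ is smaller than every point of $E(\theta,\Delta)$. If $\Delta\le-\Delta_0$, use the maxima instead. Both events have a fixed positive probability, which completes the proof of (8). $\square$

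**Lemma 5.6.** *Assume A.1, A.2 and (8). With probability $1-O(n^{-4})$, uniformly over $r\in\mathcal R$, every dyadic cube $Q$ satisfies*
$$
\sup_Q|\hat r_n-r|\lesssim e(\hat r_n-r,Q)+\Big(\frac{\ln n}{n|Q|}\Big)^{1/\alpha},
$$
*where $|Q|$ is the volume of $Q$.*

**Proof of Lemma 5.6.** Consider the pairs $(Q',\Delta)$, where $Q'$ is a dyadic cube and $\Delta\in\{\pm2^{-k}:k\ge0\}$, such that $n|Q'||\Delta|^\alpha\ge C_1\ln n$. There are $O(n\ln n)$ of them. For each pair, (8) shows that some observation satisfies
$$
\boldsymbol X_i\in Q',\qquad Y_i\notin E(f(\boldsymbol X_i),\Delta),\tag{10}
$$
except with probability at most $(1-c|Q'||\Delta|^\alpha)^n\le n^{-cC_1}$. For $C_1$ large, this holds for all the pairs with probability $1-O(n^{-4})$. We work on this event.

Put $g:=\hat r_n-r$ and $\mu:=\sup_Q|g|\le3$. We may assume that $\mu>10e(g,Q)$. Then $g$ is within $\mu/10$ on $Q$ of a polynomial $\pi$ of degree at most $\lfloor s\rfloor$, and $\sup_Q|\pi|\le2\mu$.

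Take a dyadic subcube $Q'\subset Q$ containing a maximum point of $|g|$, with $|Q'|/|Q|$ equal to a small constant depending only on $s$ and $d$. By equivalence of norms on polynomials, the oscillation of $\pi$ on $Q'$ is at most $\mu/4$. So $g$ has constant sign on $Q'$, and $\mu/2\le|g|\le\mu$ there.

Since $2\le\sqrt{\hat r_n}+f\le4$, it follows that $\mu/8\le|\sqrt{\hat r_n}-f|\le\mu/2$ on $Q'$. Choose $\Delta=\pm2^{-k}$ with the sign of $g$ on $Q'$ and $\mu/16<|\Delta|\le\mu/8$. Then $(\sqrt{\hat r_n}-f)/\Delta\in[1,8]$ on $Q'$. By (3), no observation satisfies (10). Therefore $n|Q'||\Delta|^\alpha<C_1\ln n$, which gives the required bound on $\mu$. $\square$

### 5.2 Proof of the main result

**Proof of (4a).** Fix a nonzero infinitely differentiable function $\psi$, with $0\le\psi\le1$ and support in $(0,1)^d$. Let $j\ge0$, $\Lambda\subset\{0,\dots,2^j-1\}^d$, $0<\delta\le1/4$ and $\theta\in[1,3/2]$. For $\zeta\in\{0,1\}^\Lambda$, put
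$$
f_\zeta(\boldsymbol x):=\theta+\delta\sum_{\boldsymbol k\in\Lambda}\zeta_{\boldsymbol k}\psi(2^j\boldsymbol x-\boldsymbol k),\qquad r_\zeta:=f_\zeta^2.
$$
The function $r_\zeta-\theta^2$ is a sum of disjointly supported, rescaled copies of $2\theta\delta\psi+\delta^2\psi^2$. Its Besov norm is therefore $\lesssim\delta2^{js}(|\Lambda|2^{-jd})^{1/p}$.

If $\zeta$ and $\zeta'$ differ in one coordinate, the squared Hellinger distance between the laws of the two samples is at most
$$
n2^{-jd}\int_{[0,1]^d}H^2\big(\theta,\theta+\delta\psi(\boldsymbol z)\big)d\boldsymbol z.
$$
By Fubini's theorem and Lemma 5.2, the average of this quantity over $\theta\in[1,3/2]$ is $\lesssim n2^{-jd}\delta^\alpha$. We fix a value of $\theta$ at which it does not exceed its average.

Consequently, there is a constant $c_0>0$ such that, whenever
$$
\delta2^{js}(|\Lambda|2^{-jd})^{1/p}\le c_0\quad\text{and}\quad n2^{-jd}\delta^\alpha\le c_0,\tag{11}
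$$
all the $r_\zeta$ belong to $\mathcal R$ and neighbouring laws have squared Hellinger distance at most $1$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\zeta$ then has maximal expected Hamming loss $\gtrsim|\Lambda|$. Changing one coordinate changes $r_\zeta$ by $\gtrsim\delta^22^{-jd}$ in squared $L^2$ norm on the corresponding cube. Thus
$$
R_n(u,v)\gtrsim|\Lambda|2^{-jd}\delta^2.
$$
For a small constant $c>0$, both of the following choices satisfy (11).

- Take $|\Lambda|=2^{jd}$, $\delta=c2^{-js}$ and $2^j\sim n^{1/(\alpha s+d)}$. This gives $R_n(u,v)\gtrsim n^{-2s/(\alpha s+d)}$.
- Take $|\Lambda|=1$, $\delta=c2^{-js_0}$ and $2^j\sim n^{1/(\alpha s_0+d)}$. This gives $R_n(u,v)\gtrsim n^{-(2s_0+d)/(\alpha s_0+d)}$.

Together they prove (4a).

**Proof of (4b).** Take the densities of Lemma 5.5, which satisfy A.4 by Section 2.2. Fix $\alpha>\gamma$, and put $\bar n:=n/\ln n$ and $g:=\hat r_n-r$. We have $|g|\le3$ and $\nu(\gamma)<4$, so the exceptional event of Lemma 5.6 makes a negligible contribution to the MISE. We work on its complement.

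Let $e_j(\boldsymbol x):=e(g,Q)$, where $Q$ is the dyadic cube of side $2^{-j}$ containing $\boldsymbol x$. Since $\|g\|_{B^s_{p,q}}\le2L$, (2) gives $\|e_j\|_p\lesssim2^{-js}$ and $\|e_j\|_\infty\lesssim2^{-js_0}$. By Lemma 5.6,
$$
|g(\boldsymbol x)|\lesssim e_j(\boldsymbol x)+(2^{jd}/\bar n)^{1/\alpha},\qquad j\ge0.\tag{12}
$$
Choosing $2^j\sim\bar n^{1/(\alpha s_0+d)}$ yields
$$
\|g\|_\infty\lesssim\bar n^{-s_0/(\alpha s_0+d)}.\tag{13}
$$

Next, let $2^{j_1d}\sim\bar n$ and $Z:=1+\max_{0\le j\le j_1}2^{js}e_j$. Then $\int Z^p\lesssim\ln n$. At each point $\boldsymbol x$, choose $j$ with $2^j\sim(Z(\boldsymbol x)^\alpha\bar n)^{1/(\alpha s+d)}$. We obtain
$$
|g(\boldsymbol x)|\lesssim Z(\boldsymbol x)^{d/(\alpha s+d)}\,\bar n^{-s/(\alpha s+d)}.
$$
This follows from (12) if $j\le j_1$. If $j>j_1$, the right-hand side is $\gtrsim1$, and it follows from $|g|\le3$. With $p_*:=p(\alpha s+d)/d$, we deduce that
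$$
\int|g|^{p_*}\lesssim(\ln n)\,\bar n^{-sp/d}.\tag{14}
$$
When $p_*\ge2$, Hölder's inequality and (14) give
$$
\|g\|_2^2\lesssim(\ln n)\,\bar n^{-2s/(\alpha s+d)}.
$$
When $p_*<2$, we combine (13) and (14), using $p_*=\alpha+p(\alpha s_0+d)/d$ and $sp/d=1+ps_0/d$:
$$
\|g\|_2^2\le\|g\|_\infty^{2-p_*}\int|g|^{p_*}\lesssim(\ln n)\,\bar n^{-(2s_0+d)/(\alpha s_0+d)}.
$$
In both cases $\|g\|_2^2\lesssim(\ln n)\,\bar n^{-\nu(\alpha)}$. Since $\nu$ is continuous, taking $\alpha$ close enough to $\gamma$ proves (4b). $\square$

## References

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* 32, 331–332.

Benhaddou, R. (2020). Estimation in nonparametric regression model with additive and multiplicative noise via Laguerre series. arXiv:2012.11809.

Chesneau, C., S. El Kolei, J. Kou and F. Navarro (2020). Nonparametric estimation in a regression model with additive and multiplicative noise. *Journal of Computational and Applied Mathematics* 380. arXiv:1906.07695.

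Chichignoud, M. (2012). Minimax and minimax adaptive estimation in multiplicative regression: locally Bayesian approach. *Probability Theory and Related Fields* 153, 543–586.

DeVore, R. A. and V. A. Popov (1988). Interpolation of Besov spaces. *Transactions of the American Mathematical Society* 305, 397–414.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13, 203–210.

Golse, F., P.-L. Lions, B. Perthame and R. Sentis (1988). Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis* 76, 110–125.

Hall, P. and I. Van Keilegom (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* 15, 614–633.

Hunter, Z., C. Pohoata, J. Verstraëte and S. Zhang (2026). Large point-line matchings and small Nikodym sets. arXiv:2601.19879.

Jana, S. (2026). Minimax theory of likelihood-based deep learning for speckle regression. arXiv:2607.14064.

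Jirak, M., A. Meister and M. Reiß (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *The Annals of Statistics* 42, 1970–2002.

Malekian, R., H. Xing and A. Maleki (2024). Is speckle noise more challenging to mitigate than additive noise? arXiv:2409.16585.

Peres, Y. and W. Schlag (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal* 102, 193–251.

Pohoata, C. (2026). The sharp exponent for the minimal distance problem. arXiv:2607.20422.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhao, B. and Y. Yang (2023). Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399.
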